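# GUARANTEED EFFICIENCY IN EVERY DIRECTION FOR ROBUST MEASURES OF MULTIVARIATE LOCATION

Claude

*Autonomous unpublished manuscript*

Bickel and Lehmann showed, without assuming symmetry, that the $\alpha$-trimmed mean has asymptotic efficiency at least $(1-2\alpha)^2$ relative to the mean. Here such a guarantee is sought in $R^d$, for every linear combination of the coordinates and every distribution with finite second moments. The functionals admitted lie in the convex hull of the support, have breakdown point at least $\alpha<\frac12$, and are weakly continuous at distributions with a density. Under equivariance for shifts, orthogonal maps and changes of scale, the best guarantee is within a factor 128 of $(1-2\alpha)^2$ in all dimensions. As $\alpha\to0$, the least possible loss of efficiency is of exact order $\alpha\log(1/\alpha)$, uniformly in $d\ge2$, whereas it is of order $\alpha$ for $d=1$. When equivariance is not required, the limit of the best guarantee as $d\to\infty$ is determined exactly. The comparison theorem of Bickel and Lehmann is also extended, with a sharp constant, to vector means with smooth rank weights.

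*AMS subject classifications.* Primary 62G35; Secondary 62G20, 62H12.

*Key words and phrases.* Multivariate location, breakdown point, guaranteed efficiency, trimmed means, concomitants, Fisher information.

## 1. Conditions on a multivariate location parameter

Bickel and Lehmann (1975), referred to below as BL, proposed judging a measure of location for a possibly asymmetric distribution by its robustness and by the accuracy with which it can be estimated. Their principal positive result (Theorem 5 of BL) concerns two averages of quantiles whose weight densities satisfy $J_2\le AJ_1$. It says that, under regularity conditions, the second is estimated with efficiency at least $1/A^2$ relative to the first. For the $\alpha$-trimmed mean relative to the mean, this gives the guarantee

$$(1-2\alpha)^2, \tag{1.1}$$

which Bickel (1965) had obtained for symmetric distributions.

Guarantees of this kind do not pass automatically to vectors. Bickel (1964) found that the vector of coordinatewise Hodges–Lehmann estimates can have arbitrarily small efficiency in three or more dimensions, even at normal distributions. Lopuhaä (1992) and Hössjer and Croux (1995), among others, constructed robust estimators that are highly efficient at symmetric models. Dudley, Sidenko and Wang (2009) took the nonparametric view of BL and established the smoothness of the multivariate $t$ functionals. Closest to our aim is the work of Lugosi and Mendelson (2020). Under a moment equivalence condition, they estimate the mean vector with an error in each direction that is governed by the variance in that direction, plus a global term. Their parameter, however, is the expectation, which is not robust.

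We shall ask how much efficiency a fixed robust parameter can guarantee in all directions and for all distributions at once. Let $\mu(F)$, also written $\mu(X)$, be a functional with values in $R^d$, defined for all distributions on $R^d$. Consider two conditions.

(i) $\mu(F)$ lies in the closed convex hull of the support of $F$.

(ii) $\mu(aOX+b)=aO\mu(X)+b$ for $a>0$, $O$ orthogonal and $b\in R^d$.

A functional satisfying (i) will be called an *average*, and one satisfying both conditions a *location measure*.

Condition (i) takes the place of the stochastic order condition of BL. For $d\ge2$, the coordinatewise version of that condition, together with (ii), would leave only the mean (compare Donoho (1982)). Indeed, moving one of $n$ equally weighted points by $v$ would move $\mu$ by a vector lying in every rotated orthant that contains $v$, hence by a multiple of $v$. Thus $u'\mu=m(u'x_1,\dots,u'x_n)$ for a single symmetric function $m$. Linearity in $u$ makes $m$ additive, and so it is the arithmetic mean.

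Throughout, $0<\alpha<\frac12$. Using the two notions of Hampel (1971), we call $\mu$ *$\alpha$-robust* if it has the following properties.

(iii) $\sup_G|\mu((1-\varepsilon)F+\varepsilon G)|<\infty$ for every $F$ and every $\varepsilon<\alpha$.

(iv) $\mu$ is weakly continuous at every $F$ that has a density.

Let $\hat F_n$ be the empirical distribution. We say that $\mu$ *guarantees the efficiency* $e$ if, for every $F$ with finite covariance matrix $\Sigma(F)$, the vector $n^{1/2}[\mu(\hat F_n)-\mu(F)]$ has a limit law $N(0,V(F))$ with

$$e\,u'V(F)u\le u'\Sigma(F)u\qquad\text{for all }u\in R^d. \tag{1.2}$$

Let $e_d(\alpha)$ be the supremum of the efficiencies guaranteed by $\alpha$-robust location measures. Let $\bar e_d(\alpha)$ be the same supremum over all $\alpha$-robust averages. Finally, put

$$e^*(\alpha)=\inf\Big\{4\int\psi'^2\,dx\cdot\int_{-\infty}^c x^2\psi^2\,dx\Big\}. \tag{1.3}$$

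The infimum is over real $c$ and locally absolutely continuous $\psi\ge0$ with $\int\psi^2=1$ and $\int_c^\infty\psi^2\le\alpha$. The first factor is the Fisher information of the density $\psi^2$.

**THEOREM 1.** (a) *For all $d\ge1$ and $0<\alpha<\frac12$,*

$$(1-2\alpha)^2/128\le e_d(\alpha)\le(1-2\alpha)^2,$$

*with equality on the right when $d=1$.*

(b) *As $\alpha\to0$, uniformly in $d\ge2$,*

$$1-(4+o(1))\,\alpha\log\frac1\alpha\le e_d(\alpha)\le\bar e_d(\alpha)\le1-\Big(\frac12+o(1)\Big)\alpha\log\frac1\alpha .$$

(c) *For $0<\alpha<\frac12$ we have $\bar e_d(\alpha)\ge e^*(\alpha)$ for all $d$, and*

$$\lim_{d\to\infty}\bar e_d(\alpha)=e^*(\alpha).$$

*As $\alpha\to0$, $e^*(\alpha)=1-(2+o(1))\,\alpha\log(1/\alpha)$.*

Thus any efficiency below one can be guaranteed in every direction, with a breakdown point that does not depend on the dimension. On the other hand, for small $\alpha$ the value (1.1) is out of reach already in the plane.

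The functionals giving the lower bounds are defined in Section 2 and studied in Sections 3 and 4. The upper bounds are proved in Section 5.

## 2. Three classes of weighted means

All our functionals have the form

$$\mu(F)=\int xw_F(x)\,dF(x)\Big/\int w_F\,dF, \tag{2.1}$$

where $w_F=\omega(v_F)\ge0$ and

$$v_F(x)=\int\chi(H_F(x,z))\,dF(z),\qquad H_F(x,z)=\iint k(x,z,y,y')\,dF(y)\,dF(y'). \tag{2.2}$$

Here $k$ is an indicator or a pair of indicators, and $\chi,\omega$ are twice continuously differentiable. Condition (i) is then automatic.

We shall need ranks in the presence of ties. Let $D$ be a real random variable under a probability $P$, and let $U$ be an independent uniform variable on $(0,1)$. The *rank* of $D$, counted from the top, is

$$t=(1-U)P(D>r)+U\,P(D\ge r)\quad\text{evaluated at }r=D.$$

It is uniform on $(0,1)$, and $D$ is almost surely a nonincreasing function of it. For nonnegative $J\in C^2[0,1]$, the *rank weight* $W(D)=E[J(t)\mid D]$ is given by

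$$W(r)=\chi\big(P(D>r),P(D\ge r)\big),\qquad \chi(a,b)=\int_0^1J((1-u)a+ub)\,du. \tag{2.3}$$

**(A) Ranks of a fixed function.** Let $D$ be a Borel function on $R^d$. Take $P=F$ and $w_F(x)=W(D(x))$, so that

$$\mu(F)=E[XJ(t)]\Big/\int_0^1J .$$

The estimator is a linear function of concomitants of order statistics; see Yang (1981) and Gribkova and Zitikis (2017) for the limit theory of such statistics. Sen, Jurečková and Picek (2015) use ranks of Mahalanobis distances in a similar way. For $d=1$ and $D(x)=x$ we recover the weighted quantiles of BL. For $D(x)=|x|$ we obtain an average which in general is not shift equivariant.

**(B) Ranks of mutual distances.** Take $P=F\times F$ and $D(x,z)=|x-z|$, in the manner of the generalized $L$-statistics of Serfling (1984). Put

$$v_F(x)=\int W(|x-z|)\,dF(z),\qquad w_F=\omega(v_F).$$

We require that $0\le J\le1$ and that $J=0$ on $[0,2\alpha]$. The function $\omega$ is to be convex and zero on $[0,\alpha]$, with $\omega(\int J)>0$. Since $\int v_F\,dF=\int J$, Jensen's inequality shows that the denominator in (2.1) is positive.

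**(C) Balls of probability one half.** Take

$$H_F(x,z)=F\{y:3|y-z|<|x-z|\}.$$

Let $\chi$ be nonincreasing, equal to 1 on $[0,\frac12]$ and to 0 on $[1-\alpha,1]$, with $|\chi'|\le(2+4\alpha)/(1-2\alpha)$. Let $\omega$ vanish on $[0,\alpha]$, with $\omega(1)=1$ and $0\le\omega'\le2$. Then

$$\int w_F\,dF\ge\tfrac12 . \tag{2.4}$$

The argument for (2.4) is a familiar one (see Hsu and Sabato (2016)). Let $r(z)$ be the infimum of the radii of balls about $z$ with probability greater than $\frac12$. This function is continuous and tends to infinity with $|z|$, so it has a minimum point $z_0$. Two balls of probability greater than $\frac12$ must meet, whence $|z-z_0|\le r(z)+r(z_0)$.

If $|x-z_0|\le r(z_0)$, it follows that $|x-z|\le3r(z)$, and therefore $H_F(x,z)\le\frac12$, for every $z$. Thus $w_F=1$ on a ball of probability at least $\frac12$, which gives (2.4).

The weights in (B) and (C) involve only comparisons of distances. These two classes therefore consist of location measures.

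## 3. Robustness

**THEOREM 2.** *The functionals* (B) *and* (C) *are $\alpha$-robust. So are the functionals* (A) *when $D(x)=|x|$ and $J=0$ on $[0,\alpha]$.*

**PROOF.** Let $B=\{|x|\le r\}$. We first show that in all three cases

$$F(B)\ge1-\alpha\quad\text{implies}\quad w_F(x)=0\ \text{ for }|x|>7r. \tag{3.1}$$

In case (A), such an $x$ has rank at most $\alpha$. In the other two cases let $z\in B$, so that $|x-z|>6r$. For (B) we have $P(D\ge|x-z|)\le P(D>2r)\le2\alpha$, and so $W(|x-z|)=0$. For (C) we have $H_F(x,z)\ge F(B)$, and so $\chi(H_F(x,z))=0$. In both cases $v_F(x)\le1-F(B)\le\alpha$, which proves (3.1).

Given $F$ and $\varepsilon<\alpha$, a single ball has probability at least $1-\alpha$ under all the distributions $(1-\varepsilon)F+\varepsilon G$. Hence (iii) holds.

Now let $F_n\to F$ weakly, where $F$ has a density, and let $(x_n,z_n)\to(x,z)$. The events defining $H_F$ have boundaries of probability zero, so $H_{F_n}(x_n,z_n)\to H_F(x,z)$. The extended continuous mapping theorem gives $w_{F_n}(x_n)\to w_F(x)$. The weights are uniformly bounded, and by (3.1) they eventually vanish outside a fixed ball. A second application of the same theorem gives convergence of both integrals in (2.1). □

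## 4. Estimation

Call $s$ a *score* if it is bounded and $\int s\,dF=0$. Let $dF_\varepsilon=(1+\varepsilon s)\,dF$, and denote by a dot the derivative at $\varepsilon=0$. We drop the subscript $F$, write $\|\cdot\|$ for $L^2$ norms, and put

$$a_s=ws+\dot w .$$

This is the derivative of the density of the weighted measure $w_{F_\varepsilon}dF_\varepsilon$ with respect to $F$.

**LEMMA 1.** *Let $\mu$ be one of the functionals of Section 2, and let $F$ have finite second moments. Then $n^{1/2}[\mu(\hat F_n)-\mu(F)]$ tends in law to $N(0,V)$, where*

$$u'Vu=(Ew)^{-2}\sup_{\|s\|\le1}\Big(\int u'(x-\mu(F))\,a_s(x)\,dF(x)\Big)^2 . \tag{4.1}$$

*In particular, if $\|a_s\|\le A\|s\|$ for all scores, then*

$$u'Vu\le A^2\,\frac{Ew^2}{(Ew)^4}\,u'\Sigma u . \tag{4.2}$$

**PROOF.** Put $g(x)=u'(x-\mu(F))$, and let hats denote evaluation at $\hat F_n$. Since $k$ is bounded, $\hat H(X_i,X_j)-H(X_i,X_j)$ has conditional mean square at most $C/n$ given $X_i,X_j$. Consequently $\hat v(X_i)-v(X_i)$ has conditional mean square at most $C'/n$ given $X_i$.

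Expand $\chi$ and $\omega$ to first order. The resulting remainder in $\hat w(X_i)$ has conditional absolute mean $O(1/n)$, uniformly in $X_i$. Hence $\int g\hat w\,d\hat F_n$ differs by $O_P(1/n)$ from the $V$-statistic with kernel

$$K=g(x)\Big\{w(x)+\omega'(v(x))\big[\chi(H)-v(x)+\nabla\chi(H)\cdot(k-H)\big]\Big\},$$

where $H=H(x,z)$ and $k=k(x,z,y,y')$.

This kernel has mean zero and is bounded by a constant times $|g(x)|$. By Hoeffding (1948), the statistic equals $n^{-1}\sum\xi(X_i)+o_P(n^{-1/2})$, where $\xi$ is the sum of the four conditional expectations of $K$ given one argument. For a score $s$,

$$\int\xi s\,dF=E\{K\,[s(x)+s(z)+s(y)+s(y')]\}=\int g\,a_s\,dF .$$

Indeed, $s(x)$ contributes $\int gws\,dF$, and the other three terms contribute $\int g\dot w\,dF$. Scores are dense among the functions of mean zero in $L^2(F)$, so this determines $\|\xi\|$. Since $\xi$ is linear in $u$ and $\int\hat w\,d\hat F_n\to Ew$ in probability, the first assertion follows.

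Finally, $u'(\mu(F)-EX)=\operatorname{Cov}(u'X,w)/Ew$. Therefore

$$\|g\|^2\le u'\Sigma u\,[1+\operatorname{Var}w/(Ew)^2],$$

and the Schwarz inequality gives (4.2). □

Let $\mathcal H$ be the space of absolutely continuous functions $S$ on $[0,1]$ with $S(0)=S(1)=0$ and $S'\in L^2$. For $q$ locally Lipschitz on $(0,1)$, define the *multiplier norm*

$$M(q)=\sup\|(qS)'\|/\|S'\|, \tag{4.3}$$

the supremum being over nonzero $S\in\mathcal H$ with compact support in $(0,1)$. If $q\in C^1[0,1]$, the restriction on the support may be dropped, by approximation. Taking $S$ with short support shows that $\sup|q|\le M(q)$.

**LEMMA 2.** *In the setting of* (2.3), *perturb $P$ by a score $\sigma$. Write*

$$\sigma^\perp=\sigma-E(\sigma\mid D),\qquad S(y)=E[\sigma1_{\{t\le y\}}].$$

*Then $S\in\mathcal H$ and, with $E_U$ denoting integration over $U$,*

$$W\sigma+\dot W=E_U\big[J(t)\sigma^\perp+(JS)'(t)\big]. \tag{4.4}$$

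*This function has mean zero and norm at most $M(J)\|\sigma\|$.*

**PROOF.** We have $S'(t)=E(\sigma\mid t)=E(\sigma\mid D)$. For fixed $D=r$ and $U$, the derivative of the rank is

$$E[\sigma1_{\{D>r\}}]+U\,E[\sigma1_{\{D=r\}}]=S(t).$$

Thus the left side of (4.4) is $E_U[J(t)\sigma+J'(t)S(t)]$, which equals the right side. The two terms inside the brackets in (4.4) have mean zero and are orthogonal. Their squared norms are at most $M(J)^2\|\sigma^\perp\|^2$ and $M(J)^2\|S'\|^2$, and $\|\sigma^\perp\|^2+\|S'\|^2=\|\sigma\|^2$. Integration over $U$ cannot increase the norm. □

### 4A. Ranks of a fixed function

The following is the vector form of Theorem 5 of BL. The supremum of the ratio of the weights has to be replaced by its multiplier norm.

**THEOREM 3.** *Let $\mu_1,\mu_2$ be of class* (A), *with the same $D$ and with probability densities $J_1,J_2\in C^2[0,1]$. Suppose that $J_2=qJ_1$, where $q\in C^1[0,1]$. Then, for every $F$ with finite second moments and every $u$,*

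$$u'V_2(F)u\le M(q)^2\,u'V_1(F)u . \tag{4.5}$$

*If $d\ge2$, $D(x)=|x|$ and $J_1>0$ on $(0,1)$, the constant cannot be reduced.*

**PROOF.** Put $\bar g(t)=E(u'X\mid t)$. Insert (4.4) in (4.1) and maximize over the two orthogonal parts of the score. This gives

$$u'V_iu=E\big[W_i(D)^2\operatorname{Var}(u'X\mid D)\big]+\sup_{S\in\mathcal H,\ \|S'\|\le1}\Big(\int_0^1\bar g\,(J_iS)'\,dt\Big)^2. \tag{4.6}$$

In the first instance, $S$ must be linear on each interval of ranks that corresponds to an atom of $D$. But $\bar g$ is constant on these intervals. Linear interpolation of $S$ across them therefore leaves the integral unchanged, and it does not increase $\|S'\|$. So the restriction has no effect.

Now $W_2\le M(q)W_1$, and $J_2S=J_1(qS)$ with $\|(qS)'\|\le M(q)\|S'\|$. This proves (4.5).

For sharpness, choose smooth $S_0,Y$ with compact support in $(0,1)$ such that

$$\|S_0'\|=\|Y'\|=1,\qquad \int Y'(qS_0)'>M(q)-\varepsilon .$$

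Let $g$ be a primitive of $Y''/J_1$, so that $\int g(J_1S)'=\int Y'S'$ for all $S\in\mathcal H$. With $t$ uniform and $r>1+\sup|g|$, take

$$X=\big(g(t),\,[(r-t)^2-g(t)^2]^{1/2},\,0,\dots,0\big).$$

The rank of $|X|$ is $t$. For the first coordinate, (4.6) equals 1 when $i=1$ and exceeds $(M(q)-\varepsilon)^2$ when $i=2$. □

**REMARK.** Suppose that $d=1$, that $D(x)=x$, and that $J$ is a density vanishing near 0 and 1. Then the first term of (4.6) is absent and $\bar g$ is monotone. Taking $u=1$, we get

$$\Big|\int\bar g(JS)'\Big|=\Big|\int JS\,d\bar g\Big|\le(\sup J)\int\bar g\,|S|'\le(\sup J)(\operatorname{Var}X)^{1/2}\|S'\|,$$

which is the bound of BL. Let $J$ be symmetric about $\frac12$ and supported in $[\alpha,1-\alpha]$, with supremum close to $1/(1-2\alpha)$. The resulting location measure lies between the $\alpha$ and $1-\alpha$ quantiles, and it is weakly continuous (Section 4 of BL). Hence

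$$e_1(\alpha)\ge(1-2\alpha)^2. \tag{4.7}$$

For vectors, $\bar g$ need not be monotone, and abrupt trimming becomes expensive. If $J$ rises by a fixed amount over $[\alpha,\alpha+\varepsilon]$, then $M(J)$ is at least of order $\varepsilon^{-1/2}$. By Theorem 3 with $J_1\equiv1$, we should instead make $\int J$ large subject to $M(J)\le1$. Write

$$m(\tau)=1-\frac{\tau\log(1/\tau)}{1-\tau}.$$

**THEOREM 4.** *For every $d$, we have $\bar e_d(\alpha)\ge m(\alpha)^2$ and $\bar e_d(\alpha)\ge e^*(\alpha)$.*

The proof uses the following lemma, whose first part rests on Jacobi's substitution from the calculus of variations.

**LEMMA 3.** *Let $0<\tau<1$, and let $S_0\in C^2(0,1)$ be positive. Let $R$ vanish on $(0,\tau]$ and be of class $C^2$ on $[\tau,1)$. Suppose that*

$$0\le R\le S_0,\qquad RR''=S_0S_0''\quad(t\ne\tau).$$

*Then $J=R/S_0$ has $M(J)\le1$. Moreover, $J$ is the pointwise limit on $(0,1)$, as $\eta\to0$, of nonnegative functions $J_\eta\in C^\infty[0,1]$ that vanish on $[0,\tau]$ and have $M(J_\eta)\le1$.*

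**PROOF.** Write a compactly supported $S\in\mathcal H$ as $S_0y$, so that $JS=Ry$. Integration by parts gives

$$\int S'^2=\int(S_0^2y'^2-S_0S_0''y^2),\qquad \int(JS)'^2=\int(R^2y'^2-RR''y^2).$$

There is no contribution from the point $\tau$, because $R(\tau)=0$. Hence $M(J)\le1$.

Let $J_\eta(t)$ be the average of $J((1-\eta)t+b)$ over $b$, with respect to a smooth density compactly supported in $(0,\eta\tau)$. An affine change of variable multiplies both norms in (4.3) by the same factor. Each function being averaged therefore has multiplier norm at most 1, and by Minkowski's inequality so does $J_\eta$. The other properties are immediate. □

**PROOF OF THEOREM 4.** Suppose that $J$ is as in Lemma 3 with $\tau=\alpha$. Apply Theorems 2 and 3 to $J_\eta/\int J_\eta$, with $D(x)=|x|$. Letting $\eta\to0$, we obtain $\bar e_d(\alpha)\ge(\int J)^2$.

The choice $S_0(t)=t$, $R(t)=(t-\tau)_+/(1-\tau)$ gives

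$$J(t)=\frac{(1-\tau/t)_+}{1-\tau},\qquad\int J=m(\tau), \tag{4.8}$$

and hence the first inequality.

For the second, let

$$\Gamma(s,t)=\frac{(\min(s,t)-\alpha)(1-\max(s,t))}{1-\alpha}$$

be the Green function of $(\alpha,1)$. Over nonnegative $S\in\mathcal H$, minimize

$$\int_0^1S'^2\,dt+\int_\alpha^1\!\!\int_\alpha^1\frac{\Gamma(s,t)}{S(s)S(t)}\,ds\,dt. \tag{4.9}$$

This is finite for $S=t(1-t)$. A minimizing sequence has a subsequence converging uniformly and weakly in $\mathcal H$, so a minimizer $S_0$ exists by Fatou's lemma. Passing to the least concave majorant increases neither term. We may thus take $S_0$ concave, and then $S_0(t)\ge\delta t(1-t)$ for some $\delta>0$.

Put $R(t)=\int_\alpha^1\Gamma(s,t)S_0(s)^{-1}ds$ for $t\ge\alpha$, and $R(t)=0$ for $t<\alpha$. Then $R$ is nonnegative and continuous, $R(\alpha)=R(1)=0$, and $R''=-1/S_0$ on $(\alpha,1)$. Compactly supported variations in (4.9) give $S_0''=-R/S_0^2$ on $(0,1)$. Consequently

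$$S_0S_0''=RR''\quad(t\neq\alpha),\qquad (S_0-R)''=(S_0-R)/S_0^2\quad(\alpha<t<1).$$

The second equation excludes a negative interior minimum of $S_0-R$. Hence $R\le S_0$, and Lemma 3 applies to $J=R/S_0$.

Let $\lambda=\int J$. It remains to show that $e^*(\alpha)\le\lambda^2$. The second term of (4.9) at $S_0$ equals $\lambda$. Multiplying $S_0$ by constants shows that the two terms are equal, so $\int S_0'^2=\lambda$ also.

Let $x(t)$ be the primitive of $-1/S_0$ that agrees with $R'$ on $(\alpha,1)$. For uniform $t$, the variable $x(t)$ has a continuous density $\psi^2$, given by $\psi^2(x(t))=S_0(t)$ on its range and by zero elsewhere. With $c=x(\alpha)$, we find

$$\int_c^\infty\psi^2=\alpha,\qquad4\int\psi'^2=\int_0^1S_0'^2=\lambda,\qquad\int_{-\infty}^cx^2\psi^2=\int_\alpha^1R'^2=\int_\alpha^1\frac R{S_0}=\lambda .$$

In the last integration by parts, $RR'\to0$ at 1 because $R'$ grows at most logarithmically. Thus $e^*(\alpha)\le\lambda^2$. □

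### 4B. Ranks of mutual distances

Ranking pairs removes the dependence on an origin, at the cost of doubling the fraction to be discarded.

**THEOREM 5.** *If $\kappa=m(2\alpha)-\alpha$ is positive, then for every $d$*

$$e_d(\alpha)\ge\frac{\kappa^4}{(1+\alpha)^2(\kappa^2+2\alpha)} . \tag{4.10}$$

*As $\alpha\to0$, the right side is $1-4\alpha\log(1/\alpha)+O(\alpha)$.*

**PROOF.** In (B), use the approximation $J_\eta$ to the function (4.8) with $\tau=2\alpha$. Let $\omega(v)$ be the average of $(v-b)_+$ over $b$, with respect to a smooth density compactly supported in $(\alpha,\alpha+\eta)$. Then

$$0\le\omega'\le1,\qquad0\le v\omega'(v)-\omega(v)\le\alpha+\eta,\qquad\omega(v)\ge v-\alpha-\eta .$$

For small $\eta$, all the requirements in (B) are met.

A score $s$ for $F$ induces the score $\sigma(x,z)=s(x)+s(z)$ for $F\times F$. By Lemma 2, the symmetric function $B(x,z)=W\sigma+\dot W$ has mean zero and satisfies $\|B\|^2\le2\|s\|^2$. Its conditional expectation is

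$$B_1(x)=\int B(x,z)\,dF(z)=v(x)s(x)+\dot v(x).$$

The sum $B_1(x)+B_1(z)$ is the orthogonal projection of $B$ on the additive functions, so $2\|B_1\|^2\le\|B\|^2$. Therefore $\|B_1\|\le\|s\|$. Since

$$a_s=\omega'(v)B_1-[v\omega'(v)-\omega(v)]\,s,$$

it follows that $\|a_s\|\le(1+\alpha+\eta)\|s\|$.

Next, $Ew\ge\int J_\eta-\alpha-\eta$, and this lower bound tends to $\kappa$. Because $\omega$ is a contraction, the same projection inequality gives

$$\operatorname{Var}w\le\operatorname{Var}v\le\tfrac12\operatorname{Var}W(D)\le\tfrac12\int(1-J_\eta)^2 .$$

The function (4.8) satisfies $0\le1-J(t)\le\min(1,\tau/t)$, so the limit of the right side is at most $\tau=2\alpha$. None of these bounds depends on $F$. Theorem 2 and (4.2) now give (4.10) as $\eta\to0$. □

### 4C. Balls of probability one half

The third class covers the whole range of $\alpha$.

**THEOREM 6.** *The location measures* (C) *guarantee the efficiency $(1-2\alpha)^2/128$ in every dimension.*

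**PROOF.** A function with values in $[0,1]$ has covariance with $s$ at most $\frac12\|s\|$ in absolute value. Hence $|\dot H|\le\frac12\|s\|$ and $|\dot v|\le\frac12(1+\sup|\chi'|)\|s\|$. Since $0\le w\le1$ and $0\le\omega'\le2$,

$$\|a_s\|\le(2+\sup|\chi'|)\|s\|\le\frac{4\|s\|}{1-2\alpha}.$$

By (2.4), $Ew^2/(Ew)^4\le(Ew)^{-3}\le8$. The result follows from (4.2). □

## 5. Bounds for arbitrary functionals

We now leave the three classes and consider any $\alpha$-robust average. We shall move a distribution steadily along one axis, while its leading part is placed very far out along the other axes. A slight tilt of the direction $u$ then almost removes the contribution of the leading part to the variance. Because of (iii), the same tilt hardly changes $u'\mu$.

**THEOREM 7.** *Let $d\ge2$, let $h>0$, and let $c$ be real. Let $\psi\ge0$ be continuous and piecewise $C^1$, with compact support, and suppose that it vanishes on $[c+(d-1)h,\infty)$. Put*

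$$\zeta=\min_\theta\ h\sum_{j=-\infty}^{\infty}\psi^2(jh-\theta),$$

*and suppose that*

$$h\sum_{i\ge0}\psi^2(c+ih)<\alpha\zeta . \tag{5.1}$$

*Then*

$$\bar e_d(\alpha)\le\frac4{\zeta^2}\int\psi'^2\cdot\Big(\int_{-\infty}^cx^2\psi^2+h^2\int_c^\infty\psi^2\Big). \tag{5.2}$$

Since no differentiability of $\mu$ has been assumed, we need an information inequality that does without it. The testing argument below is in the spirit of Bahadur (1964). We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**LEMMA 4.** *Let $F_\theta=\sum p_j(\theta)G_j$, $a\le\theta\le b$, be a finite mixture of mutually singular distributions. Suppose that the functions $p_j^{1/2}$ are continuous and piecewise $C^1$, and put $I=4\sum[(p_j^{1/2})']^2$. Let $f$ and $v$ be continuous functions of $\theta$. Suppose there are statistics $T_n$ such that, under each $F_\theta$, $n^{1/2}(T_n-f(\theta))$ has a centered normal limit law with variance at most $v(\theta)$. Then*

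$$|f(b)-f(a)|\le\int_a^b(Iv)^{1/2}\,d\theta .$$

**PROOF.** By subdividing and using upper Riemann sums, we may assume that the $p_j^{1/2}$ are $C^1$, and it suffices to prove the bound $(b-a)(I_0v_0)^{1/2}$ for positive constants $I_0\ge I$ and $v_0\ge v$.

Fix $\eta>0$, and fix $\gamma$ with $\Phi(-1-\eta)<\gamma<\Phi(-1)$. Let $E_N$ be the set of $\theta\in(a,b)$ such that, for all $n\ge N$ and both signs,

$$P_\theta\{\pm n^{1/2}(T_n-f(\theta))\ge(1+\eta)v_0^{1/2}\}\le\gamma .$$

These sets increase to $(a,b)$.

Fix $\theta\in E_N$, let $\theta'\to\theta$ within $E_N$, and let $n$ be the integer part of $4/[I_0(\theta'-\theta)^2]$. The family is differentiable in quadratic mean at $\theta$. The log likelihood ratio of $\theta'$ to $\theta$, based on $n$ observations, therefore tends under $\theta$ to $N(-\Delta^2/2,\Delta^2)$, where $\Delta^2=4I(\theta)/I_0\le4$ (van der Vaart (1998), Theorem 7.2). Hence the least sum of the two error probabilities of a test tends to $2\Phi(-\Delta/2)$, which exceeds $2\gamma$.

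If $n^{1/2}|f(\theta')-f(\theta)|\ge2(1+\eta)v_0^{1/2}$, then comparing $T_n$ with the midpoint of these two values of $f$ gives a test with error sum at most $2\gamma$. This is impossible for $\theta'$ near $\theta$. With $C=(1+2\eta)(I_0v_0)^{1/2}$, we conclude that

$$|f(\theta')-f(\theta)|\le C|\theta'-\theta| \tag{5.3}$$

for all $\theta'\in E_N$ sufficiently near $\theta$.

Let $E_{N,l}$ consist of those $\theta\in E_N$ for which (5.3) holds for all $\theta'\in E_N$ within distance $(b-a)/l$. Cutting $(a,b)$ into $l$ equal intervals shows that $f(E_{N,l})$ has outer Lebesgue measure at most $C(b-a)$. Outer measure is continuous along increasing sequences of sets. Letting $l\to\infty$ and then $N\to\infty$, we obtain the same bound for $f((a,b))$. That set contains the open interval between $f(a)$ and $f(b)$. Now let $\eta\to0$. □

**PROOF OF THEOREM 7.** Let $\mu$ be an $\alpha$-robust average guaranteeing the efficiency $e>0$. Put

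$$Z(\theta)=\sum_j\psi^2(jh-\theta),\qquad p_j(\theta)=\frac{\psi^2(jh-\theta)}{Z(\theta)},\qquad\theta_k=kh-c .$$

For $\theta\in[\theta_{k-1},\theta_k]$ we have $p_j(\theta)=0$ when $j>k+d-2$. By (5.1),

$$\sum_{j\ge k}p_j(\theta)<\alpha\qquad\text{for }\theta=\theta_{k-1}\text{ and }\theta=\theta_k. \tag{5.4}$$

Let $b_0,\dots,b_{d-1}$ be an orthonormal basis. Let $b(j)$ be the vector $b_i$ with $1\le i\le d-1$ and $i\equiv j$ modulo $d-1$. Fix $0<\delta<\min(1,h/2)$. Let $G_j$ be uniform on the ball of radius $\delta$ about

$$x_j=jh\,b_0+r_j\,b(j),$$

and let $F_\theta=\sum p_j(\theta)G_j$. The balls are disjoint, and only finitely many occur on any bounded range of $\theta$.

The numbers $r_j$ are chosen inductively, starting with $r_j=0$ for $j\le0$. Suppose they have been fixed for $j<k$. By (5.4), each of $F_{\theta_{k-1}}$ and $F_{\theta_k}$ is a contamination of a distribution already determined, by a fixed amount less than $\alpha$. By (iii), there is a finite $B_k$ which bounds $|\mu|$ at these two distributions, however the remaining $r_j$ are chosen. Take

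$$r_k=(1+B_k+r_{k-1})/\delta .$$

For $k\ge1$, consider the direction

$$u_k=b_0-\sum_{j=k}^{k+d-2}\frac{jh-\theta_k}{r_j}\,b(j).$$

The vectors $b(j)$ in this sum are distinct. In what follows, the constants implied by $O(\cdot)$ depend only on $c,h,d,\psi$. By construction, $|u_k|=O(1)$ and

$$u_k'x_j=\theta_k\quad(k\le j\le k+d-2),\qquad u_k'x_j=jh+O(\delta)\quad(j<k),$$

while

$$u_k'\mu(F_\theta)=b_0'\mu(F_\theta)+O(\delta)\qquad\text{for }\theta=\theta_{k-1},\theta_k . \tag{5.5}$$

For $\theta\in[\theta_{k-1},\theta_k]$, the variance of $u_k'X$ under $F_\theta$ is thus at most

$$E(u_k'X-\theta)^2\le Q(\theta)+O(\delta),\qquad Q(\theta)=\sum_{j<k}p_j(\theta)(jh-\theta)^2+h^2\sum_{j\ge k}p_j(\theta).$$

The vector $(p_j^{1/2})$ is the normalization of $(\psi(jh-\theta))$, so $I(\theta)\le4\sum\psi'^2(jh-\theta)/Z(\theta)$. Using $Z\ge\zeta/h$ and integrating over $[\theta_{k-1},\theta_k]$, we get

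$$\int I\,d\theta\le\frac{4h}\zeta\int\psi'^2,\qquad\int Q\,d\theta\le\frac h\zeta\Big(\int_{-\infty}^cx^2\psi^2+h^2\int_c^\infty\psi^2\Big).$$

Apply Lemma 4 to $f(\theta)=u_k'\mu(F_\theta)$, which is continuous by (iv). By (1.2) we may take $v=[Q+O(\delta)]/e$. If $\Lambda$ denotes the right side of (5.2), the Schwarz inequality and (5.5) yield

$$|b_0'\mu(F_{\theta_k})-b_0'\mu(F_{\theta_{k-1}})|\le h\big[(\Lambda+O(\delta))/e\big]^{1/2}+O(\delta).$$

On the other hand, (i) gives $b_0'\mu(F_\theta)=\theta+O(1)$. Sum over $k=1,\dots,N$, divide by $Nh$, and let $N\to\infty$ and then $\delta\to0$. We obtain $e\le\Lambda$. □

**PROOF OF THEOREM 1.** (a) The lower bounds follow from Theorems 2 and 6 and from (4.7).

For the upper bound, let $\mu$ be an $\alpha$-robust location measure guaranteeing $e>0$. Let $G_0$ be uniform on the unit ball, and let $G_1$ be its translate by $ru$, where $|u|=1$ and $r>2$. Put $F_p=(1-p)G_0+pG_1$, and fix $0<\varepsilon<\alpha$. By (ii) and (iii), both $\mu(F_\varepsilon)$ and $\mu(F_{1-\varepsilon})-ru$ remain bounded as $r\to\infty$. Here $I(p)=1/[p(1-p)]$ and $\operatorname{Var}(u'X)\le r^2p(1-p)+1$. Lemma 4 gives

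$$r\le e^{-1/2}(1-2\varepsilon)r+O(1).$$

Let $r\to\infty$ and then $\varepsilon\to\alpha$.

(b) The lower bound is Theorem 5. For the upper bound, write $\lambda=\varphi(c)/c$, and determine $c>0$ by $4\lambda=\alpha(1-\alpha^{1/2})$. Then $c^2\sim2\log(1/\alpha)$ as $\alpha\to0$. Take $h=4/c$. Let $\psi=\varphi^{1/2}$ on $[-2c,c]$, let it fall linearly to zero at $-2c-1$ and at $c+h$, and let it vanish elsewhere. This choice serves for every $d\ge2$.

By Poisson's summation formula,

$$h\sum_j\varphi(jh-\theta)\ge1-2\sum_{l\ge1}\exp(-\pi^2l^2c^2/8)=1-o(\lambda).$$

The terms on the left with $|jh-\theta|>c$ contribute at most $2[h\varphi(c)+\lambda]=10\lambda$. Hence $\zeta\ge1-O(\alpha)$. The left side of (5.1) is $h\varphi(c)=4\lambda$, so (5.1) holds for small $\alpha$.

Since $\int_{-\infty}^cx^2\varphi=\Phi(c)-c\varphi(c)$ and $4\varphi(c)/h=c\varphi(c)$, we have

$$4\int\psi'^2\le1-c\varphi(c)+\frac{4\varphi(c)}h+4\varphi(2c)=1+O(\alpha)$$

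and

$$\int_{-\infty}^cx^2\psi^2+h^2\int_c^\infty\psi^2\le1-c\varphi(c)+O(\alpha).$$

Theorem 7 gives $\bar e_d(\alpha)\le1-c\varphi(c)+O(\alpha)$. Finally, $c\varphi(c)=c^2\lambda\sim\frac12\alpha\log(1/\alpha)$.

(c) Theorem 4 gives $\bar e_d(\alpha)\ge e^*(\alpha)$. For the converse, note that the infimum (1.3) is unchanged if $\psi$ is required to be smooth, with compact support and with $\int_c^\infty\psi^2<\alpha$. Indeed, one first increases $c$, if necessary, so as to remove an arbitrarily small mass from the tail. One then cuts off, mollifies and renormalizes $\psi$. Both factors in (1.3) change by arbitrarily little.

For such a $\psi$, choose $\ell>0$ so that $\psi=0$ on $[c+\ell,\infty)$, and take $h=\ell/(d-1)$. As $d\to\infty$, convergence of Riemann sums shows that $\zeta\to1$ and that (5.1) eventually holds. Hence (5.2) gives $\limsup\bar e_d(\alpha)\le e^*(\alpha)$, and the limit is established.

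The first inequality of Theorem 4, and the choice $\psi^2=\varphi$ in (1.3), now show that

$$m(\alpha)^2\le e^*(\alpha)\le1-\alpha-c\varphi(c),\qquad c=\Phi^{-1}(1-\alpha). \tag{5.6}$$

Both bounds are $1-(2+o(1))\,\alpha\log(1/\alpha)$. □

Some numerical values are shown in Table 5.1.

**TABLE 5.1.** *Guaranteed efficiencies*

| $\alpha$ | $e_1(\alpha)$ | Bounds (5.6) on $e^*(\alpha)$ | Lower bound (4.10) on $e_d(\alpha)$, all $d$ |
|---|---|---|---|
| .001 | .996 | .986 to .989 | .969 |
| .01 | .960 | .909 to .928 | .792 |
| .05 | .810 | .709 to .781 | .361 |

**NOTE.** The upper bounds use (1.2) only at distributions with a bounded density and compact support. Their proofs also remain valid if $\mu(\hat F_n)$ is replaced by any other sequence of estimators of $\mu(F)$.

## 6. Conclusion

Robustness and a high guaranteed efficiency relative to the mean remain compatible in every dimension, even when the guarantee must hold for each linear combination of the coordinates. They are achieved together by the weighted means (B), which are equivariant under similarities. The price of a small breakdown point $\alpha$, however, rises from order $\alpha$ on the line to order $\alpha\log(1/\alpha)$ in the plane, and it stays of that order in all higher dimensions.

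For averages, the limiting guarantee in high dimensions is exactly $e^*(\alpha)$. For location measures with $d\ge2$ we have determined the order of the loss but not its constant. Our bounds on the coefficient of $\alpha\log(1/\alpha)$ are $\frac12$ and 4 in each such dimension, and 2 and 4 when $d$ is first allowed to tend to infinity.

## REFERENCES

BAHADUR, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

BICKEL, P. J. (1964). On some alternative estimates for shift in the $p$-variate one sample problem. *Ann. Math. Statist.* **35** 1079–1090.

BICKEL, P. J. (1965). On some robust estimates of location. *Ann. Math. Statist.* **36** 847–858.

BICKEL, P. J. and LEHMANN, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Ann. Statist.* **3** 1045–1069.

DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard Univ.

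DUDLEY, R. M., SIDENKO, S. and WANG, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* **37** 939–960. Longer version, arXiv:0801.3052.

GRIBKOVA, N. and ZITIKIS, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.

HAMPEL, F. R. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* **42** 1887–1896.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

HÖSSJER, O. and CROUX, C. (1995). Generalizing univariate signed rank statistics for testing and estimating a multivariate location parameter. *J. Nonparametr. Statist.* **4** 293–308.

HSU, D. and SABATO, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17** (18) 1–40.

LOPUHAÄ, H. P. (1992). Highly efficient estimators of multivariate location with high breakdown point. *Ann. Statist.* **20** 398–413.

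LUGOSI, G. and MENDELSON, S. (2020). Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921.

SEN, P. K., JUREČKOVÁ, J. and PICEK, J. (2015). Affine equivariant rank-weighted L-estimation of multivariate location. arXiv:1503.05392.

SERFLING, R. J. (1984). Generalized $L$-, $M$-, and $R$-statistics. *Ann. Statist.* **12** 76–86.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

YANG, S. S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.* **76** 658–662.
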